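# Learning from Data Compression in Polynomial Time without the Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Littlestone and Warmuth showed that a compression scheme with kernel size $k$ learns from $O((k\log\frac1\epsilon+\log\frac1\delta)/\epsilon)$ observations. For general schemes, the known way to remove the factor $\log\frac1\epsilon$ takes time $(1/\epsilon)^{O(k)}$. We show that every scheme yields a learner that uses $O((k^2+\log\frac1\delta)/\epsilon)$ observations and runs in polynomial time, with an exponent independent of $k$. No stability is assumed, and the precision of the points plays no role.

This is one case of a trade-off between sample size and time. We obtain nearly the same trade-off with a learner that applies the scheme only to correctly labeled observations. For such learners we prove a lower bound, which shows that in polynomial time $k^2$ cannot be replaced by $o(k^2)$.

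## 1 INTRODUCTION

A concept is a function $\xi:X\to\{0,1\}$ from a class $C$. The learner receives $m$ observations $(x,\xi(x))$, whose points are drawn independently from an unknown distribution $P$. With probability at least $1-\delta$ it must produce a hypothesis whose *error*, the probability of disagreeing with $\xi$, is at most $\epsilon$.

A compression scheme selects at most $k$ observations, the *kernel*, from which all labels of the sample can be reconstructed. The main theorem of [LW86] says that the reconstructed hypothesis has error above $\epsilon$ with probability at most $\binom mk(1-\epsilon)^{m-k}$. Hence a polynomial-time scheme gives a polynomial-time learner with
$$m=O\left(\frac{k\log(1/\epsilon)+\log(1/\delta)}{\epsilon}\right).\tag{1}$$
For the reconstructed hypothesis itself, the logarithm is in general necessary [FW95]. Three ways around it are known.

**(A1)** One can assume that the scheme is *stable*, meaning that deleting observations outside the kernel does not change the hypothesis. Then $O((k+\log\frac1\delta)/\epsilon)$ observations suffice [BHMZ20]. A given scheme need not be stable.

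**(A2)** One can vote over consistent hypotheses from a class of small Vapnik-Chervonenkis (VC) dimension [H16, H25, RZ26]. A scheme does not supply such hypotheses. The dimension of its reconstructions can grow with the precision of the points.

**(A3)** A class with a scheme of size $k$ has VC dimension $O(k)$, so votes of one-inclusion predictors learn it from $O((k+\log\frac1\delta)/\epsilon)$ observations [HLW94, ACSZ23]. These predictors work with graphs that can have $(1/\epsilon)^{\Omega(k)}$ vertices. The efficient variant in [DG24] retains logarithmic factors and needs an oracle that decides whether a sample is consistent with $C$. A scheme does not decide this.

To our knowledge, (1) has thus remained the best bound in terms of $k,\epsilon,\delta$ for polynomial-time learning from an arbitrary scheme. We improve it to
$$m=O\left(\frac{k\min\{k,\ \log(1/\epsilon)\}+\log(1/\delta)}{\epsilon}\right).\tag{2}$$
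The dependence on $\epsilon$ and $\delta$ is now optimal. Section 2 proves (2). Section 3 treats learners that never try out a false label, and Section 4 gives the lower bound for them.

We use several earlier ideas. Boosting by filtering is due to Schapire [S90], and capped weights appear in [DW00]. Multiplying the weights of violated points goes back to Clarkson [C95], and a large multiplier is used to save rounds in [AKZ19]. Classes defined by forbidden local patterns appear in [BHMHY21]. Lemma 2.3 is the martingale argument of [ACSZ23], written for exponential moments. Our reweighting combines these so that only small one-inclusion graphs are built, while each round consumes just $O(k/\epsilon)$ observations.

**Notation** Logarithms written $\log$ have base 2, and $0<\epsilon,\delta<1/2$. The letter $c$ and all implied constants are absolute. We fix a linear order on $X$, for example the lexicographic order on encodings. This order, the concepts and the scheme are Borel measurable. A comparison of points or a call to the scheme counts as one step.

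## 2 THE BASIC TRADE-OFF

We allow additional information from the start. A *scheme of size* $k\ge1$ for $C$ consists of a set $Q$ with $|Q|\le2^k$ and maps $\kappa,\rho$ with the following property.

**(C)** On any sample of length at least $k$ labeled by $\xi\in C$, the map $\kappa$ returns some $q\in Q$ and a subsequence $K$ of length at most $k$, such that $\rho(q,K,x)=\xi(x)$ at every point $x$ of the sample.

As in [LW86], $\rho$ returns a value whether or not a concept fits $K$. A *description* for a sequence of length $t\ge k$ is a pair $(q,I)$, where $q\in Q$ and $I$ is a set of at most $k$ positions. There are at most $(2et/k)^k$ descriptions.

**Theorem 2.1:** For every scheme of size $k$ and every integer $J\ge1$, there is a randomized learner that has error at most $\epsilon$ with probability at least $1-\delta$ and uses
$$m\le c\,\frac{Jk+\log(1/\delta)}{\epsilon}$$
observations. Computing the hypothesis, or evaluating it at a point, takes at most $m^c(2\epsilon^{-1/J})^{ck}$ steps. The learner accesses $C$ only through $\rho$.

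The case $J=1$ is essentially (A3). The proof needs three lemmas.

A *predictor* takes a multiset of observations and a point $x$, and returns a label or the symbol "?". It *fails* if it does not return $\xi(x)$. It is *wrong* if it returns a label other than $\xi(x)$.

Given a sample, hold out each observation in turn and predict it from the others. A predictor *has bounds $(d,d')$ up to size $s$* if this gives at most $d$ wrong answers and at most $d'$ failures, for every sample of length at most $s$ labeled by a concept of $C$. We always take $1\le d\le d'$.

The *vote* of several functions returns the label chosen by more than half of them, and "?" if there is none.

**Lemma 2.2:** There is a predictor with bounds $(14k,14k)$ up to every size. For $s\ge7k$, it takes $(2s/k)^{O(k)}$ steps on fewer than $s$ observations.

**Proof:** We use two facts about a set $V\subseteq\{0,1\}^t$ of VC dimension at most $D\le t$. It has at most $(et/D)^D$ elements [S72]. The graph joining its elements at Hamming distance one has at most $D|V|$ edges [HLW94].

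If $x$ has been observed, return its label. Otherwise sort $x$ and the observed points into $y_1\le\dots\le y_t$. If $t<7k$, return 0; the bounds are then trivial.

Call $v\in\{0,1\}^t$ *plausible* if every subsequence of length $7k$ of $((y_i,v_i))_{i\le t}$ has a description from which $\rho$ reconstructs all of its labels. Let $V$ be the set of plausible vectors. By (C), it contains the true labeling.

On any $7k$ positions, a plausible vector is determined by a description and the labels of its kernel. So $V$ has at most $(14e)^k2^k<2^{7k}$ patterns there, and its VC dimension is below $7k$. Every nonempty subset of $V$ therefore contains a vector with at most $14k$ neighbors in that subset. Repeatedly delete the lexicographically first such vector, until none remains.

At most two vectors of $V$ agree with the observations. Predict according to the one deleted last, and return 0 if there is none.

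The sorted sequence and the deletion order do not depend on which observation is held out. A failure at position $i$ means that the neighbor of the true labeling in direction $i$ was deleted after the true labeling. This happens for at most $14k$ positions.

To list $V$, list the plausible vectors on the first $j$ positions for $j=7k,\dots,t$, extending one coordinate at a time. Each list has VC dimension below $7k$, hence at most $(et/7k)^{7k}$ elements. Each candidate is checked on at most $(et/7k)^{7k}$ subsequences, at cost $2^{O(k)}$ each. The deletions take time polynomial in $t|V|$. □

Fix a predictor with bounds $(d,d')$ up to size $s$. A *round with weight* $w:X\to[0,1]$ reads $2n$ new observations and keeps each one independently with probability $w(x)$. If at least $s$ are kept, the round is *void*. Otherwise, for $n\le i<2n$, let $g_i$ be the predictor applied to the observations kept among the first $i$. The round returns the vote $h$ of these $n$ functions. Put
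$$F=\int_{\{h\text{ fails}\}}w\,dP,\qquad G=\int_{\{h\text{ is wrong}\}}w\,dP,$$
with $F=G=0$ in a void round.

**Lemma 2.3:** $\mathbb E\,e^{nF/8}\le e^{d'/2}$ and $\mathbb E\,e^{nG/8}\le e^{d/2}$.

**Proof:** For the analysis, redefine the predictor to return $\xi(x)$ whenever it is given at least $s$ observations. Its bounds now hold for every size, and rounds that are not void are unchanged.

Let $z_i=(x_i,u_i)$, where the $u_i$ are independent and uniform on $[0,1]$, and $z_i$ is kept if $u_i\le w(x_i)$. For $n<i\le2n$, let $\ell_i$ indicate that $z_i$ is kept and $g_{i-1}$ fails at $x_i$. Put
$$r_i=\mathbb E[\ell_i\mid z_1,\dots,z_{i-1}],\qquad L=\sum_i\ell_i,\qquad R=\sum_i r_i.$$
Wherever $h$ fails, at least half of the $g_i$ fail. Thus $F\le2R/n$.

Condition on the multiset $\{z_1,\dots,z_i\}$ and on $z_{i+1},\dots,z_{2n}$. This determines every $\ell_j$ with $j>i$, while $z_i$ is uniform in the multiset. So $\ell_i=1$ with conditional probability at most $d'/i\le d'/n$. Applying this for $i=n+1,\dots,2n$ in turn gives
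$$\mathbb E\,2^L\le(1+d'/n)^n\le e^{d'}.$$

On the other hand, $\mathbb E[2^{-\ell_i}\mid z_1,\dots,z_{i-1}]=1-r_i/2\le e^{-r_i/2}$. Hence $\mathbb E[e^{R/2}2^{-L}]\le1$. The Cauchy-Schwarz inequality gives $\mathbb E\,e^{R/4}\le e^{d'/2}$, which proves the first claim. For the second, replace failures by wrong answers throughout. □

**Lemma 2.4:** Let $J,n\ge1$ and $b\ge4$ be integers with
$$n\le2^{bJ}d',\qquad s\ge300\cdot2^bd'.$$
From $m=32Jn$ observations one can construct a function $H$ such that, with probability at least $1-3e^{-Jd}$,
$$P(H\text{ fails})\le\frac{576d'}n,\qquad P(H\text{ is wrong})\le\frac{576d}n.$$
Constructing or evaluating $H$ takes $m^{O(1)}$ steps and at most $m^2$ runs of the predictor, each on fewer than $s$ observations.

**Proof:** We perform $16J$ rounds. Round $j$ has weight $w_j(x)=2^{-a_j(x)}$ and, unless void, returns $h_j$. The *level* $a_j(x)$ starts at $a_1(x)=bJ$ and is updated by
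$$a_{j+1}(x)=\begin{cases}\max\{0,a_j(x)-b\}&\text{if round $j$ is not void and $h_j$ fails at $x$},\\ a_j(x)+1&\text{otherwise.}\end{cases}$$
Let $H$ be the vote of the $h_j$ from the rounds that are not void. The weight of an observation is computed from its label and the earlier $h_j$, which gives the stated cost.

*Few rounds are void.* Apply Lemma 2.3 to each round, conditionally on the earlier ones. This gives $\mathbb E\exp(n\sum_jF_j/8)\le e^{8Jd'}$, and likewise for the $G_j$ with $d$. By Markov's inequality, except with probability $2e^{-Jd}$,
$$n\sum_jF_j\le72Jd',\qquad n\sum_jG_j\le72Jd.\tag{3}$$

Let $W_j=\int w_j\,dP$. The update gives $W_{j+1}\le W_j/2+2^bF_j$. Since $nW_1\le d'$, summing and using (3) gives
$$2n\sum_jW_j\le4nW_1+2^{b+2}n\sum_jF_j\le289\cdot2^bJd'.$$

Given the past, the number $N_j$ kept in round $j$ is binomial with mean $2nW_j$. So the conditional expectation of $e^{N_j-4nW_j}$ is at most 1. Except with further probability $e^{-Jd}$,
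$$\sum_jN_j\le4n\sum_jW_j+Jd\le579\cdot2^bJd'<2Js.$$
Thus at least $14J$ rounds are not void.

*Few failures have small weight.* Fix $x$, and call a failure of $h_j$ at $x$ *light* if $a_j(x)\ge4$. Let $\tau$ be the first round that brings the level to 0, with $\tau=\infty$ if there is none. Suppose the level is increased $p$ times before round $\tau$ and $p'$ times after it.

Every failure before $\tau$ lowers the level by exactly $b$, so there are at most $(bJ+p)/b\le J+p/4$ of them. Every light failure after $\tau$ lowers it by at least 4, so there are at most $p'/4$ of them. Counting round $\tau$ as well, the number of light failures is at most $J+1+16J/4\le6J$.

If $H$ fails at $x$, then at least $7J$ of the $h_j$ fail there. At least $J$ of these failures are not light, and so have $w_j(x)\ge1/8$. Integrating over $x$,
$$\frac J8\,P(H\text{ fails})\le\sum_jF_j.$$
If $H$ is wrong at $x$, then at least $7J$ of the $h_j$ are wrong there, and the same count gives $\frac J8P(H\text{ is wrong})\le\sum_jG_j$. Now apply (3). □

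**Proof of Theorem 2.1:** Replace $J$ by $\max\{J,\lceil\ln(3/\delta)/k\rceil\}$. This changes the sample bound by at most a constant factor and does not increase $\epsilon^{-1/J}$. Apply Lemma 2.4 to the predictor of Lemma 2.2, with
$$d=d'=14k,\quad n=\left\lceil\frac{576d}\epsilon\right\rceil,\quad b=\left\lceil\frac{\log(1/\epsilon)}J\right\rceil+10,\quad s=300\cdot2^bd.$$
The lemma applies because $2^{bJ}\ge1024/\epsilon$. Output $H$, reading "?" as 0. Its error is at most $\epsilon$, except with probability $3e^{-Jd}\le\delta$. Finally, $m=O(Jk/\epsilon)$ and $s/k=O(\epsilon^{-1/J})$. □

**Remark:** The proof uses (C) only for samples of length $7k$. It therefore also covers schemes whose kernels grow sublinearly with the sample, as in Section 4 of [LW86]. One takes any $k$ for which samples of length $7k$ compress to $k$ observations and $k$ bits.

We now choose $J$ so that the time is polynomial.

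**Theorem 2.5:** Every scheme of size $k$ yields a learner with the sample size (2). Computing or evaluating its hypothesis takes $(k\epsilon^{-1}\log\frac1\delta)^{O(1)}$ steps.

**Proof:** If $k\le\log(1/\epsilon)$, take $J=k$ in Theorem 2.1. Then $(2\epsilon^{-1/k})^{ck}\le\epsilon^{-2c}$.

Otherwise output the scheme's own hypothesis. The union bound over descriptions in [LW86, Theorem 3.1] shows that its error exceeds $\epsilon$ with probability at most $(2em/k)^k(1-\epsilon)^{m-k}$. This gives (1), which equals (2) in this case. □

## 3 LEARNING FROM CORRECTLY LABELED KERNELS

The predictor of Lemma 2.2 tries out false labels. Call a learner *faithful* if it does not. Precisely, a faithful learner accesses the scheme only through calls $\kappa(S)$ and $\rho(q,K,y)$, where $S$ and $K$ are sequences of its own observations, and $q$ and $y$ are arbitrary. The learner of [LW86] is faithful. So are bagging and boosting applied to that learner.

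The following lemma adapts weighted majority [LW94] and the trade between mistakes and "don't know" answers [SZB10]. We penalize a description both when it errs and when it would need the hidden label.

**Lemma 3.1:** There is a faithful predictor that, on every sample of length $t$, makes at most $5k$ wrong hold-out predictions and at most $160\sqrt{kt}$ failures. It takes $(2+t/k)^{O(k)}$ steps.

**Proof:** If $x$ has been observed, return its label. Otherwise sort the points as before, with $x=y_i$. If $t<k$, return "?"; the bounds are then trivial. If $t\ge k$, let $\sigma$ be the least power of 16 with $\sigma\ge t/k$, and put $\theta=\sigma^{-1/4}/4$.

A description $(q,I)$ is *penalized at* $j$ if $j\in I$, or if its reconstruction from the true labels disagrees with $\xi(y_j)$. Its weight at position $i$ is $\theta$ raised to the number of its penalties before $i$.

The predictor considers only descriptions with $i\notin I$, whose weights and predictions it can compute faithfully. It returns a label that receives at least a fraction $1-\theta$ of their weight, and "?" if there is none.

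Let $Z_i$ be the total weight of all descriptions at position $i$. Then $Z_i$ is nonincreasing and $Z_1\le(2e\sigma)^k$. The description chosen by $\kappa$ is penalized at most $k$ times, so $Z_{t+1}\ge\theta^k$. Hence
$$\ln(Z_1/Z_{t+1})\le k\ln(8e\sigma^{5/4})\le5k\ln(2\sigma^{1/4}).$$

At a wrong prediction the unpenalized weight is at most $\theta Z_i$. Then $Z_{i+1}\le2\theta Z_i=Z_i/(2\sigma^{1/4})$, which can happen at most $5k$ times.

At any failure the penalized weight is at least $\theta Z_i$. Then $Z_{i+1}\le(1-\theta(1-\theta))Z_i\le e^{-\theta/2}Z_i$. So the number of failures is at most
$$40k\sigma^{1/4}\ln(2\sigma^{1/4})\le40k\sqrt\sigma\le160\sqrt{kt}.\qquad\square$$

**Theorem 3.2:** Let $\lambda=\lceil\log\log(1/\epsilon)\rceil+5$. For every scheme of size $k$ and every integer $J\ge1$, a faithful learner attains error at most $\epsilon$, with probability at least $9/10$, from
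$$m=O\left(k(J+\lambda^2)/\epsilon\right)$$
observations. It takes at most $m^c(\lambda\epsilon^{-1/J})^{ck}$ steps.

**Proof:** Apply Lemma 2.4 to the predictor of Lemma 3.1, with $b$ as in the proof of Theorem 2.1 and
$$s=(48000\cdot2^b)^2k,\quad d=5k,\quad d'=160\sqrt{ks},\quad n=\lceil5760k/\epsilon\rceil.$$
Except with probability $3e^{-5}$, the function $H$ is wrong on a set of measure at most $\epsilon/2$, and returns "?" on a set $U_0$ of measure at most $d'\epsilon/k$. Fix such an $H$.

We resolve $U_0$ in $\lambda$ stages. Stage $i$ reads $n'=\lceil10^7\lambda k/\epsilon\rceil$ new observations and gives those in $U_{i-1}$ to the predictor. We adopt its answers on $U_{i-1}$, and let $U_i\subseteq U_{i-1}$ be the set where it returns "?". On $U_\lambda$ we answer 0.

The $n'$ points and a test point are exchangeable. By Lemma 3.1, each stage therefore adds wrong answers of expected measure at most $5k/(n'+1)$. By the same lemma and Jensen's inequality,
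$$\mathbb E\,P(U_i)\le160\sqrt{k\,\mathbb E\,P(U_{i-1})/(n'+1)}.$$
Thus $v_i=(n'+1)\mathbb E\,P(U_i)/(160^2k)$ satisfies $v_i\le\sqrt{v_{i-1}}$. Since $v_0\le400\lambda/\epsilon\le2^{2^\lambda}$, we get $v_\lambda\le2$.

The expected error on $U_0$ is consequently at most $(5\lambda+2\cdot160^2)k/n'\le\epsilon/100$. This error exceeds $\epsilon/2$ with probability at most $1/50$.

The expected number of observations kept in all stages is at most $B=\lambda n'd'\epsilon/k=O(\lambda^2k\epsilon^{-1/J})$. Abort if more than $50B$ are kept. This enforces the time bound and has probability at most $1/50$. Finally, $3e^{-5}+2/50<1/10$. □

**Remark:** Lemmas 2.3, 2.4 and 3.1 never use that there are only two labels. So Theorem 3.2 holds for arbitrary label sets.

## 4 A LOWER BOUND FOR FAITHFUL LEARNERS

We now consider faithful learners that must work for every scheme of size $k$. We limit only their calls to the scheme.

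**Theorem 4.1:** Let $\gamma=10^{-4}$, let $\epsilon$ be sufficiently small, and let $\gamma k^2\ge\log(1/\epsilon)$. Suppose a faithful learner makes at most $2^{\gamma k^2}$ calls to compute its hypothesis, and at most as many to evaluate it at a point. If
$$m\le\frac{\log(1/\epsilon)}{2000\,\epsilon},$$
then for some class, scheme of size $k$, concept and distribution, its error exceeds $\epsilon$ with probability at least $9/10$.

**Proof:** We construct a random scheme. It compresses small samples by a vote that reveals little about unseen points. For large samples it encodes the labels in the choice of the kernel, a device used in earlier lower bounds [FW95, HK19]. Below, $o(1)$ refers to $\epsilon\to0$, which forces $k\to\infty$.

Put $\ell=\lfloor\frac12\log\frac1\epsilon\rfloor$ and $N=\lfloor\ell/(5\epsilon)\rfloor$. Then $m\le N/100$ and $N\le2^{2\gamma k^2}$. Let $P$ be uniform on $X=\{1,\dots,N\}$. Let $\xi$ be the indicator of a uniformly random $\ell$-element set $\Pi$, and let $C=\{\xi\}$. Points of $\Pi$ are *positive* and the others *negative*.

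Define bits $a(z,y)$ by $a(z,z)=\xi(z)$ and, independently for each pair of distinct points, as follows.

- If both are positive, then $a(z,y)=a(y,z)=1$.
- If exactly one is positive, then $a(z,y)=a(y,z)$ is a fair bit.
- If both are negative, then $a(z,y)=1-a(y,z)$ is a fair bit.

*Small samples.* Put $r=\lfloor k/2\rfloor$ and $t=\lfloor2^{k/400}\rfloor$. Suppose the set $U$ of sample points has at most $2t$ elements. Draw $z,y$ independently from any distribution on $U$, and let $\pi$ be the mass of its positive points. The three cases give
$$\Pr[a(z,y)=\xi(y)]\ge\pi^2+\pi(1-\pi)+\tfrac12(1-\pi)^2=\tfrac12(1+\pi^2).$$
If $\pi\ge1/3$, some function $a(z,\cdot)$ with $z\in U$ thus has accuracy at least $5/9$. Otherwise the constant 0 does.

By the minimax theorem, some mixture of these functions is correct at each point of $U$ with probability at least $5/9$. By Hoeffding's inequality, the vote of $r$ independent draws fails somewhere on $U$ with probability at most $2te^{-r/162}<1$.

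Let $\kappa$ choose the first correct vote in a fixed order. Its kernel lists the distinct points $z$ used. Their multiplicities form a composition of an integer at most $r$, so $2^r$ values of $q$ suffice to record them. The remaining voters are the constant 0. A sample of any size without positive points is encoded by the all-zero vote.

*Large samples.* Put $\eta=2^{-4\gamma k^2}$. Independently for each $k$-element set $Z\subseteq X$, let $f(Z)$ be a uniformly random subset of $\Pi$ with probability $\eta$, and empty otherwise. Add one symbol $*$ to $Q$, so that $|Q|=2^r+1\le2^k$. Given $*$ and a kernel with point set $Z$, let $\rho$ return the indicator of $f(Z)$. On malformed inputs $\rho$ returns 0.

A sample with more than $2t$ distinct points has at least $t$ negative points, since $\ell\le t$. Let $B\neq\emptyset$ be its set of positive points. Then $\kappa$ chooses the first set $Z$ of negative sample points with $f(Z)=B$, or the all-zero vote if there is none.

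The probability that some $t$ negative points and some $B\subseteq\Pi$ admit no such $Z$ is at most
$$N^t2^\ell\exp\left(-\eta2^{-\ell}\tbinom tk\right)=o(1).$$
Indeed, $\binom tk\ge2^{k^2/500}$ and $\eta2^{-\ell}\ge2^{-5\gamma k^2}$, whereas $\ln(N^t2^\ell)=2^{O(k)}$. So the scheme satisfies (C) with probability $1-o(1)$.

*What the learner sees.* Let $\Pi_0$ be the set of observed positive points. Put $\tilde f(Z)=f(Z)$ if $f(Z)\subseteq\Pi_0$, and $\tilde f(Z)=\emptyset$ otherwise. Run the learner with $\tilde f$ in place of $f$, and evaluate its hypothesis at all $N$ points. The substitution changes no answer to a faithful call of $\kappa$.

This run makes at most $2\cdot2^{3\gamma k^2}$ calls. Condition on $\Pi$, $a$, $\tilde f$, the sample and the learner's coins. The calls are then determined, and each $Z$ has $f(Z)\ne\tilde f(Z)$ with probability at most $\eta/(1-\eta)$. Hence this run agrees with the real one with probability $1-o(1)$.

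The modified run depends only on its *view*: the labeled sample, the coins, $\tilde f$, and the bits $a(z,y)$ with $z$ observed. Let $Y$ be the set of unobserved points $y$ with $a(z,y)=1$ for all $z\in\Pi_0$.

Given the view, $\Pi\setminus\Pi_0$ is uniform among the subsets of $Y$ of size $\ell-|\Pi_0|$. To see this, fix $\Pi$ and the sample. The law of $\tilde f$ depends only on $\Pi_0$ and $\ell$. For observed $z$ and unobserved $y$, the bits $a(z,y)$ are independent and fair, except that they equal 1 when both points are positive. So all these subsets have the same likelihood, and every other choice has likelihood zero.

*The error.* Since $\mathbb E|\Pi_0|\le\ell/100$, we have $|\Pi_0|\le\ell/2$ except with probability $0.02$. There are at least $N/2$ unobserved negative points. Given $\Pi$ and the sample, each lies in $Y$ independently with probability at least $2^{-\ell}\ge\sqrt\epsilon$. As $\sqrt\epsilon N/\ell\to\infty$, we have $|Y|\ge200\ell$ with probability $1-o(1)$.

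Fix a view with these two properties, and let $A$ be the set on which the hypothesis is 1. If $|A|>2\ell$, more than $\ell$ points are misclassified. Otherwise the expected number of unobserved positive points in $A$ is at most $2\ell\cdot\ell/|Y|\le\ell/100$. Except with probability $0.04$ this number is at most $\ell/4$, and then at least $\ell/4$ positive points are missed.

In both cases the error is at least $\ell/(4N)>\epsilon$. Over the whole construction, the real learner therefore succeeds with probability at most $0.06+o(1)$. Averaging over the schemes that satisfy (C) gives one on which it succeeds with probability at most $1/10$. □

**Corollary 4.2:** Fix $p\ge1$. Suppose a faithful learner makes at most $(2^k/\epsilon)^p$ calls and succeeds with probability $9/10$ for every scheme of size $k$. Then for every large $k$ there is an $\epsilon$ at which it needs $\Omega(k^2/(p\epsilon))$ observations.

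**Proof:** Take $\log(1/\epsilon)=\gamma k^2/(2p)$ in Theorem 4.1. □

The bounds also meet at intermediate values of $J$. Let $\log^2k\le J\le k$ and $\log(1/\epsilon)=\gamma'Jk$, for a small enough constant $\gamma'>0$. For large $k$, the learner of Theorem 3.2 makes at most $2^{\gamma k^2}$ calls and uses $O(Jk/\epsilon)$ observations. By Theorem 4.1, every faithful learner with that many calls needs $\Omega(Jk/\epsilon)$.

## 5 DISCUSSION AND OPEN PROBLEMS

Efficient compression alone gives efficient learning with a sample size linear in $1/\epsilon$. The improvement over (1) applies when $k=o(\log\frac1\epsilon)$. For larger kernels, (2) has the same order as (1).

We do not reach $O((k+\log\frac1\delta)/\epsilon)$ in polynomial time. Corollary 4.2 rules this out for faithful learners. It does not cover learners that try false labels, such as that of Section 2, or learners that inspect the program of the scheme. Can either kind do better than $k^2$?

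Two questions remain for faithful learners. The first is whether the term $(\log\log\frac1\epsilon)^2$ in Theorem 3.2 can be removed. The second is how many observations they need in polynomial time when $k$ is much larger than $\sqrt{\log(1/\epsilon)}$.
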